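# Arbitrary dynamics of small standing waves under nonlocal time-delayed feedback with nonnegative kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schlögl model is considered under a Pyragas type feedback whose delay is distributed by a bounded probability density. The reaction term and the gain are fixed, and only this density is varied. Near a stable constant state, it can generate small superpositions of standing waves whose amplitudes obey any prescribed ordinary differential equation with a trapping region, up to a rescaling of time and an arbitrarily small error. This holds for all times and for an open set of initial functions. In any bounded Lipschitz domain, the waves may have the shapes of finitely many given Neumann eigenfunctions with simple eigenvalues, provided that the gain is sufficiently negative. Let $a$ be the slope of the reaction term at the constant state. Every gain below $-a/2$ suffices for spatially constant waves, and also for given nonconstant waves after a sufficiently large dilation of the domain. For gains above $-a/2$, the constant state attracts a neighbourhood that is independent of the kernel. Coexisting patterns and chaos are obtained as examples.

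## 1 Introduction

This paper is concerned with the range of behaviour that a distributed delay can produce in a scalar reaction-diffusion equation. The equation is the Schlögl (Nagumo, Chafee–Infante) model, and the control is
$$
\kappa\left(\int_0^T g(\tau)\,u(x,t-\tau)\,d\tau-u(x,t)\right). \tag{1.1}
$$
The gain $\kappa$ is a real number and the kernel $g$ is a probability density. A Dirac measure in place of $g$ gives the feedback of Pyragas [19]. Simulations show that different kernels lead to quite different patterns [13].

Nestler, Schöll and Tröltzsch [16] turned this observation into a design problem, in which $g$ is chosen to bring the solution close to a desired pattern. They proved the existence of optimal kernels, derived optimality conditions, and computed optimal step functions. Casas, Mateos and Tröltzsch extended the theory to signed measures and to several discrete delays [4, 5]. These results characterize a best kernel for a given task. They do not tell us which tasks a kernel can perform.

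One might expect the answer to be restrictive. Without feedback, the equation has no stable nonconstant equilibrium in a convex domain [6, 15], and (1.1) creates no new equilibria. For $\kappa\ge0$, the comparison principle remains valid. With a single delay, the spatially constant solutions obey a Poincaré–Bendixson theorem [14], and spreading a delay tends to stabilize [2]. Moreover, (1.1) acts in the same way at every point $x$, whereas the selection of spatial modes in [21] relies on spatial convolutions.

Our main goal is to show that, at small amplitude, the kernel is a universal design parameter. We may select finitely many Neumann eigenfunctions with simple eigenvalues and prescribe an arbitrary dynamical system for their amplitudes. One probability density then makes the Schlögl model follow this system. We also determine the gain at which this possibility sets in.

The realization of prescribed dynamics has a long history. For delay equations, we mention Hale [10], Rybakowski [20], and Faria and Magalhães [9]. The closest earlier result is due to Choi and LeBlanc [7], who realize the radial part of the normal form at a multiple Hopf point. In all these papers, the nonlinearity is chosen for the purpose. Buono and LeBlanc [3] assign imaginary eigenvalues by means of delays with real weights. For parabolic equations, Poláčik [18] and Vakulenko [25] use coefficients that depend on space. Stelzer and Yanchuk [23] emulate networks by gains that depend on time.

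Here, the nonlinearity is a given cubic, and the only free datum is a nonnegative function of the delay that enters the equation linearly. To our knowledge, no realization theorem was known in this setting.

The proof has two parts. First, we construct a kernel for which the chosen waves are neutral, all other modes are damped, and the feedback dissipates no energy at finitely many combination frequencies. Second, we show that a little gain or loss at each combination frequency controls one term of the amplitude equation. The energy balance used here is analogous to the nonlinear Fermi golden rule [22]. We also use three familiar ideas: the clustering of eigenvalues for a long delay [12], normal forms for delay equations [8], and the lowering of polynomial degrees by auxiliary variables [11].

## 2 The feedback model and the main results

We consider
$$
\begin{aligned}
\partial_tu-\Delta u+R(u)&=\kappa\left(\int_0^T g(\tau)u(x,t-\tau)\,d\tau-u(x,t)\right)&&\text{in }\Omega\times(0,\infty),\\
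\partial_nu&=0&&\text{on }\partial\Omega\times(0,\infty),\\
u&=u_0&&\text{in }\bar\Omega\times[-T,0].
\end{aligned}\tag{2.1}
$$
As in [16], a kernel is called *admissible* if
$$
g\in L^\infty(0,T),\qquad g\ge0,\qquad \int_0^Tg(\tau)\,d\tau=1.
$$
The initial function belongs to $\mathcal C=C(\bar\Omega\times[-T,0])$. The *history* of a solution at time $t$ is the function $u(\cdot,t+\cdot)\in\mathcal C$.

**Assumptions.** The set $\Omega\subset\mathbb R^N$ is a bounded connected Lipschitz domain. The reaction term is $R(u)=\rho(u-u_1)(u-u_2)(u-u_3)$ with $\rho>0$ and $u_1\le u_2\le u_3$. By $u_e$ we denote one of the outer zeros $u_1,u_3$, and we assume that it is simple. Then
$$
R(u_e+v)=av+bv^2+\rho v^3,\qquad a>0,\quad b\ne0 .
$$
The set of Neumann eigenvalues of $-\Delta$ is $\mathcal S$. The eigenfunctions $\phi_j$ below are real and normalized in $L^2(\Omega)$.

Let $\mathcal S_0\subset\mathcal S$ be a nonempty finite set of simple eigenvalues. We shall require one of the following conditions on the gain.

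- **(G1)** $\mathcal S_0=\{0\}$ and $\kappa<-a/2$.
- **(G2)** $\kappa<\kappa_*$, where $\kappa_*<0$ depends only on $a,\Omega,\mathcal S_0$.
- **(G3)** $\kappa<-a/2$, $\Omega=\ell\,\Omega'$ and $\mathcal S_0=\ell^{-2}\mathcal S_0'$ with $\ell\ge\ell_*$, where $\ell_*$ depends only on $a,\kappa,\Omega',\mathcal S_0'$.

The constants $\kappa_*$ and $\ell_*$ are fixed in the proof of Lemma 3. They are independent of the dynamics to be realized.

**Theorem 1 (Realization of amplitude dynamics).** *Assume (G1), (G2) or (G3). Let $\phi_1,\dots,\phi_d$ be eigenfunctions with eigenvalues in $\mathcal S_0$; repetitions are allowed. Let $K\subset(0,\infty)^d$ be compact and the closure of an open set with $C^1$ boundary. Let $f:K\to\mathbb R^d$ be continuous and point strictly inward on $\partial K$, and let $\delta>0$.*

*Then there are $T,C,\varepsilon_0>0$ and rationally independent $\omega_1,\dots,\omega_d>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, there exist*

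- *an admissible kernel $g\le C$ on $(0,T)$,*
- *an open set $\mathcal U\subset\mathcal C$ that is positively invariant for (2.1),*
- *a continuous mapping $(A,\vartheta):\mathcal U\to\operatorname{int}K\times\mathbb T^d$ with a continuous right inverse,*

*with the following property. Let $u_0\in\mathcal U$, and let $(A(t),\vartheta(t))$ be the image of the history at time $t$. This curve is of class $C^1$, and for all $t\ge0$,*
$$
\Big\|u(\cdot,t)-u_e-\varepsilon\sum_{j=1}^dA_j(t)\cos\vartheta_j(t)\,\phi_j\Big\|_{C(\bar\Omega)}\le\delta\varepsilon, \tag{2.2}
$$
$$
\big|\varepsilon^{-9/2}\dot A(t)-f(A(t))\big|\le\delta,\qquad |\dot\vartheta(t)-\omega|\le C\varepsilon^{1/2}. \tag{2.3}
$$

The next result shows that the value $-a/2$ in (G1) and (G3) is optimal. It also explains why eigenfunctions appear in (2.2).

**Theorem 2 (Limits of the kernel).**

*(i) If $\kappa>-a/2$, there is $r>0$ such that, for every $T$ and every admissible kernel, all solutions with $\|u_0-u_e\|_{\mathcal C}<r$ converge uniformly to $u_e$.*

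*(ii) For each $\kappa$ there is a constant $C$, independent of $T$ and of the admissible kernel, with the following property. Every time-periodic solution with $|u-u_e|\le\varepsilon\le1$ has root mean square distance at most $C\varepsilon^2$ from a function $u_e+\sum_k\varphi_k(x)e^{ik\omega t}$, in which each $\varphi_k$ belongs to a single eigenspace with eigenvalue at most $2|\kappa|$.*

**Remark 1.** Theorem 1 concerns small amplitudes and does not provide patterns of order one. The length $T$ of the memory, the bound on $g$, and the set $\mathcal U$ result from the construction, whereas $T$, the bound and $u_0$ are data in [16]. The case $\kappa=-a/2$ is not decided here.

## 3 Well-posedness and the characteristic function

The Neumann Laplacian generates a compact contraction semigroup on $X=C(\bar\Omega)$, cf. [17]. Hence (2.1) has a unique maximal mild solution, which is global if it stays bounded.

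For a finite measure or an integrable function $\nu$ with compact support in $[0,\infty)$, we write
$$
\hat\nu(s)=\int e^{-s\tau}\,d\nu(\tau),\qquad \psi_\nu(s)=s-\hat\nu(0)+\hat\nu(s).
$$
With $v=u-u_e$ and $\nu=-\kappa g$, equation (2.1) becomes
$$
\partial_tv-\hat\nu(0)v+\int_0^T\nu(\tau)v(t-\tau)\,d\tau+(a-\Delta)v+bv^2+\rho v^3=0. \tag{3.1}
$$
For $\kappa<0$, admissible kernels correspond to bounded densities $\nu\ge0$ of mass $|\kappa|$.

We regard (3.1) as an evolution equation for the pair $(v(t),v(t+\cdot))$ in $\mathbb X=X\times L^1(-T,0;X)$. The following facts on its linear part are standard [1, 24].

- It generates a $C_0$-semigroup that is compact for $t>T$.
- The spectrum of the generator consists of the zeros of the functions $\psi_\nu+a+\mu$, $\mu\in\mathcal S$.
- A simple zero that belongs to only one $\mu$ is an algebraically simple eigenvalue if $\mu$ is simple.

*Proof of Theorem 2.* (i) We have $a+\kappa>|\kappa|$. Select $r>0$ with
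$$
\theta:=\frac{|\kappa|+|b|r+\rho r^2}{a+\kappa}<1 .
$$
Write the equation as
$$
\partial_tv-\Delta v+(a+\kappa)v=\kappa\, g*v-bv^2-\rho v^3 .
$$
Variation of constants shows that the bound $|v|<r$ is preserved. It then shows that $M=\limsup_{t\to\infty}\|v(t)\|_X$ satisfies $M\le\theta M$. Thus $M=0$.

(ii) The temporal Fourier coefficients satisfy
$$
(\psi_\nu(ik\omega)+a-\Delta)v_k=-(bv^2+\rho v^3)_k .
$$
Since $\operatorname{Re}\psi_\nu(ik\omega)\ge-2|\kappa|$, we have $|\psi_\nu(ik\omega)+a+\mu|\ge a$ for $\mu>2|\kappa|$. Only finitely many eigenvalues remain. For all but at most one of them, this modulus is at least half of their smallest mutual distance. Let $\varphi_k$ be the component of $v_k$ in the exceptional eigenspace, or zero if there is none. Parseval's identity gives the claim. $\square$

## 4 Construction of a reference kernel

In this section, measures are nonnegative and have compact support in $[0,\infty)$. Let $\mathbb C_+=\{\operatorname{Re}s\ge0\}$. For $c>0$, we call $\nu$ *$c$-stable* if
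$$
\psi_\nu(s)+c+\mu\ne0\qquad\text{for all }s\in\mathbb C_+,\ \mu\in\mathcal S .
$$
Any zero in $\mathbb C_+$ satisfies
$$
|s|\le2\hat\nu(0),\qquad \mu\le2\hat\nu(0). \tag{4.1}
$$
Therefore, stability persists if an atom is spread over a sufficiently short interval. An atom at $\tau=0$ does not contribute to $\psi_\nu$.

### 4.1 Slowly modulated kernels

Put $E(y)=\int_0^1e^{-y\tau}d\tau$. Then $E(0)=1$, and $|E(y)|<1$ on $\mathbb C_+\setminus\{0\}$. The first lemma changes $\psi$ near finitely many frequencies without violating the sign constraint.

**Lemma 1.** *Let $0<2\beta<c$, let $\nu_0$ be $(c-\beta)$-stable, and let $\xi_1,\dots,\xi_M$ be distinct positive numbers. Let $h_l^\eta\to h_l$ in $L^\infty((0,1);\mathbb C)$ as $\eta\downarrow0$, where $4\sum_l\|h_l\|_\infty<\beta$. On $(0,1/\eta)$, set*
$$
p_\eta(\tau)=2\operatorname{Re}\sum_lh_l^\eta(\eta\tau)e^{i\xi_l\tau},
$$
*and let $\bar p_\eta$ be its mean value. Define*
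$$
\nu_\eta=\nu_0+\eta\,(\beta+p_\eta-\bar p_\eta)\,1_{(0,1/\eta)}\,d\tau,\qquad
F_l(y)=\psi_{\nu_0}(i\xi_l)+c-\beta+\hat h_l(y).
$$
*For small $\eta$, the added density is at least $\eta\beta/4$ on $(0,1/\eta)$ and has mass $\beta$. Moreover:*

*(a) $\psi_{\nu_\eta}(i\xi_l+\eta y)+c\to F_l(y)$ locally uniformly in $y\in\mathbb C$.*

*(b) Let $\psi_{\nu_\eta}(s_\eta)+c+\mu_\eta=0$ along a sequence $\eta\to0$, with $s_\eta\in\mathbb C_+$, $\operatorname{Im}s_\eta\ge0$ and $\mu_\eta\in\mathcal S$. Then, for some $l$ and along a subsequence, $\mu_\eta=\mu$ is constant, $(s_\eta-i\xi_l)/\eta\to y\in\mathbb C_+$, and $F_l(y)+\mu=0$.*

*Proof.* A direct computation gives
$$
\psi_{\nu_\eta}(s)=\psi_{\nu_0}(s)-\beta+(\beta-\bar p_\eta)E\Big(\frac s\eta\Big)+\sum_l\Big[\widehat{h_l^\eta}\Big(\frac{s-i\xi_l}\eta\Big)+\widehat{\overline{h_l^\eta}}\Big(\frac{s+i\xi_l}\eta\Big)\Big].
$$
By the Riemann–Lebesgue lemma, the transforms tend to zero at infinity in every half-plane $\operatorname{Re}y\ge-C$. This yields $\bar p_\eta\to0$, the lower bound, and (a). The smallness of the $h_l$ is not needed for (a).

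In (b), we may assume by (4.1) that $\mu_\eta=\mu$ and $s_\eta\to s$. If $s_\eta/\eta$ had a finite accumulation point $y$, then $c-\beta+\beta E(y)+\mu=0$. This contradicts $c>2\beta$. Thus $s_\eta/\eta\to\infty$. If also all $(s_\eta-i\xi_l)/\eta$ tended to infinity, then $\psi_{\nu_0}(s)+c-\beta+\mu=0$, contrary to the stability of $\nu_0$. Hence one of these sequences has a finite accumulation point, and we pass to the limit. $\square$

We shall obtain the functions $h_l$ from polynomials. The convolution powers of $1_{(0,1)}$ are bounded by one. Therefore, for every polynomial $G(w)=\sum_{k\le D}G_kw^k$, there is a function $h$ on $(0,1)$ with
$$
G\big(E(y/D)\big)=G(0)+\hat h(y),\qquad \|h\|_\infty\le D\sum_{k\ge1}|G_k|. \tag{4.2}
$$

**Lemma 2.** *There is a constant $C_0$ with the following property. For $\zeta\in\mathbb C\setminus\{0\}$ and $k\in\{0,1\}$, there exists $h$ on $(0,1)$ with $\|h\|_\infty\le C_0|\zeta|$ such that $\zeta+\hat h$ has no zero in $\mathbb C_+\setminus\{0\}$ and*
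$$
\zeta+\hat h(y)=t\,(iy)^k+O(y^4)\quad\text{as }y\to0,\qquad\text{with some }t>0.
$$

*Proof.* By scaling, we may assume $|\zeta|=1$. Since $E'(0)\ne0$, the variable $w=E(y)$ is a local coordinate at $y=0$. The function $(iy)^k/(\zeta(1-w)^k)$ is holomorphic and nonzero at $w=1$. Choose a polynomial $Q$ of degree at most four with $Q(0)=0$ such that $e^Q$ has the same 3-jet there.

Take a Taylor polynomial of $e^Q$ at zero. Correct it by a polynomial of degree at most four, vanishing at zero, so as to restore this jet. The correction tends to zero as the degree of the Taylor polynomial grows. We obtain a polynomial $G$ with $G(0)=1$, with the required jet, and without zeros in $|w|\le1$.

The polynomials $Q$ can be taken from a bounded set independent of $\zeta$. Hence the degree and the coefficients of $G$ are bounded independently of $\zeta$. It remains to apply (4.2) to $\zeta(1-w)^kG(w)$. $\square$

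### 4.2 A long delay and a short delay

Lemma 1 permits only small changes of $\psi$. We therefore need a stable kernel that is already close to the desired one. For $m\in\mathbb Z^n$ we write $|m|=\sum_j|m_j|$, and $e_j$ denotes the $j$-th unit vector.

**Lemma 3.** *Assume (G1), (G2) or (G3). There are $\beta\in(0,a/2)$ and $\gamma>0$ with the following property. For all $n$, all $\mu_1,\dots,\mu_n\in\mathcal S_0$ and all $\varepsilon_1>0$, there exist an $(a-\beta)$-stable bounded density $\nu_0$ of mass $|\kappa|-\beta$, rationally independent $\omega_1,\dots,\omega_n>0$, and real numbers $\lambda_m$, $|m|\le5$, such that*
$$
|\psi_{\nu_0}(im\cdot\omega)+a-\beta+\lambda_m|<\varepsilon_1,\qquad
\operatorname{dist}(\lambda_m,\mathcal S\setminus\{\lambda_m\})\ge\gamma,\qquad \lambda_{e_j}=\mu_j. \tag{4.3}
$$

*Proof.* It suffices to construct a measure of mass at most $|\kappa|-\beta$, and frequencies that need not be independent. Indeed, we can then place the missing mass at zero, spread the atoms, and perturb the $\omega_j$.

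If $m\cdot\omega=0$, we take $\lambda_m=\beta-a$. By conjugation, only positive values of $m\cdot\omega$ remain. We shall assign a frequency $\xi^{(\mu)}$ to each $\mu\in\mathcal S_0$ and put $\omega_j=\xi^{(\mu_j)}$. Let $\xi_1,\dots,\xi_M$ be the positive numbers that are sums of at most five terms $\pm\xi^{(\mu)}$.

We apply Lemma 1 with $c=a-\beta$ to a single atom. It is enough to arrange that
$$
F_l(y)\notin-\mathcal S\ \text{ on }\mathbb C_+,\qquad |F_l(0)+\lambda_l|<\varepsilon_1,\qquad \lambda_l=\mu\ \text{ if }\xi_l=\xi^{(\mu)}, \tag{4.4}
$$
with real numbers $\lambda_l$ that do not depend on $\varepsilon_1$ or $n$. Then (b) gives stability, and (a) gives (4.3).

**The long delay: (G1) and (G3).** Fix $0<\beta<\min\{a/4,\ |\kappa|-a/2\}$. We need $\theta>0$ and polynomials $G_\mu$, $\mu\in\mathcal S_0$, such that
$$
G_\mu(0)=\theta,\qquad G_\mu(1)=-\mu,\qquad G_\mu(w)\notin-\mathcal S\ \text{ for }|w|<1. \tag{4.5}
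$$
Under (G1), we take $G_0(w)=\theta(1-w)$, where $\theta$ is arbitrary.

Under (G3), we first solve (4.5) for the spectrum $\mathcal S'$ of $\Omega'$ and for $\theta=1$. Remove from $\mathbb C$ the closed downward vertical rays that start at the points $-\mu'$, $\mu'\in\mathcal S'\setminus\{\mu\}$. The remaining domain is simply connected and contains $1$ and $-\mu$. Take a Riemann map from the unit disc onto it that sends $0$ to $1$. On a suitable smaller closed disc, a Taylor polynomial $G$ of high degree still has its values in this domain and attains $-\mu$. If $w_0$ is a solution of $G(w_0)=-\mu$ of least modulus, then $G(w_0w)$ satisfies (4.5). Multiplication by $\theta=\ell^{-2}$ gives (4.5) for $\Omega$.

In both cases, $G_\mu$ is $\theta$ times a fixed polynomial. We require that $\theta<a/2$ and that the bounds in (4.2) for the $G_\mu$ add up to less than $\beta/4$. This fixes $\theta$ under (G1) and $\ell_*$ under (G3).

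Consider the atom $\Lambda\delta_L$ with $2\Lambda=a-2\beta-\theta$. Its characteristic function satisfies $\operatorname{Re}\psi+a-2\beta\ge\theta$ on $\mathbb C_+$, so the atom is $(a-2\beta)$-stable. Let the $\xi^{(\mu)}$ be $\pi/L,\,3\pi/L,\,5\pi/L,\dots$. Then every $\xi_l$ is a multiple of $\pi/L$, and
$$
\psi(i\xi_l)+a-2\beta=\begin{cases}i\xi_l+\theta&\text{for odd multiples,}\\ i\xi_l+a-2\beta&\text{for even multiples.}\end{cases}
$$
For $\xi_l=\xi^{(\mu)}$, we obtain $h_l$ by applying (4.2) to $G_\mu(tw)$ with $0<t<1$. Thus $F_l(y)=i\xi_l+G_\mu(tE(y/D))$. For the other frequencies, we take $h_l=0$, with $\lambda_l=-\theta$ or $\lambda_l=2\beta-a$, respectively.

Choose $t$ close to one and then $L$ large. Since $\xi_l=O(1/L)$, condition (4.4) follows from (4.5). The resulting mass is $\Lambda+\beta<a/2<|\kappa|-\beta$.

**The short delay: (G2).** Put $\beta=a/4$ and consider the atom $L^{-1}\delta_L$. Its characteristic function is
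$$
\psi(s)=L^{-1}(e^{-sL}-1+sL)=s\,(1-E(sL)).
$$
This atom is $c'$-stable for every $c'>0$. Indeed, a zero in $\mathbb C_+$ would satisfy $s\ne0$ and $1-E(sL)=-(c'+\mu)/s$. The left-hand side has positive real part, and the right-hand side does not.

Set $\xi^{(\mu)}=\sqrt{2/L}\,\sqrt{a/2+\mu}$. Then $\xi_l=\sqrt{2/L}\,\varpi_l$ with numbers $\varpi_l$ independent of $L$. Put $\lambda_l=\varpi_l^2-a/2$. Taylor expansion gives
$$
\zeta_l:=\psi(i\xi_l)+a/2+\lambda_l=O(\sqrt L).
$$
Fix $L$ so small that
$$
4\sum_l|\zeta_l|<\beta,\qquad 2|\zeta_l|<\operatorname{dist}(\lambda_l,\mathcal S\setminus\{\lambda_l\}),
$$
and define $\kappa_*=-(L^{-1}+2\beta)$. With the constant functions $h_l=-t\zeta_l$, $0<t<1$, we have
$$
F_l(y)+\mu=\mu-\lambda_l+\zeta_l\,(1-tE(y)).
$$
For $\mu\ne\lambda_l$, this does not vanish in $\mathbb C_+$ by the choice of $L$. For $\mu=\lambda_l$, it does not vanish because stability implies $\zeta_l\neq0$. Hence (4.4) holds for $t$ close to one. The resulting mass is $L^{-1}+\beta<|\kappa|-\beta$. $\square$

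### 4.3 The reference kernel

**Proposition 1.** *Assume (G1), (G2) or (G3), and let $\mu_1,\dots,\mu_n\in\mathcal S_0$. There are rationally independent $\omega_1,\dots,\omega_n>0$ and a bounded density $\nu_*\ge0$ of mass $|\kappa|$ on some interval $(0,T)$, with a positive lower bound on a subinterval, such that $\psi_*=\psi_{\nu_*}$ has the following properties.*

- **(H1)** *The zeros of $\psi_*+a+\mu$ in $\mathbb C_+$, $\mu\in\mathcal S$, are exactly $s=\pm i\omega_j$ with $\mu=\mu_j$. They are simple.*
- **(H2)** *$\operatorname{Im}\psi_*(i\xi)=O(|\xi-m\cdot\omega|^4)$ for real $\xi\to m\cdot\omega$, whenever $0<|m|\le5$.*

*Proof.* Let $M$ be the number of pairs $\pm m$ with $0<|m|\le5$. Apply Lemma 3 with $\varepsilon_1$ so small that $4MC_0\varepsilon_1<\beta$ and $(1+C_0)\varepsilon_1<\gamma$. For each of these $m$ with $\xi_m:=m\cdot\omega>0$, put
$$
\zeta_m=\psi_{\nu_0}(i\xi_m)+a-\beta+\lambda_m .
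$$
Take $h_m$ from Lemma 2, with $k=1$ if $m$ is one of the $e_j$ and with $k=0$ otherwise. If $\zeta_m=0$, stability implies $\lambda_m\notin\mathcal S$, and we take $h_m=0$.

We use Lemma 1 with $c=a$. Here
$$
F_m+\mu=(\zeta_m+\hat h_m)+(\mu-\lambda_m).
$$
The first bracket has modulus less than $\gamma$ on $\mathbb C_+$. Hence the only zeros in $\mathbb C_+$ occur for $m=e_j$, $\mu=\mu_j$, $y=0$, and they are simple.

Let $h_m^\eta=h_m+q_m$ with complex cubic polynomials $q_m$. The 3-jets at zero of the functions $y\mapsto\psi_{\nu_\eta}(i\xi_m+\eta y)+a$ depend in a real-affine way on $(q_m)$. By (a), this affine mapping converges as $\eta\to0$. The linear part of the limit assigns to each $q_m$ the 3-jet of $\hat q_m$. It is invertible, since a cubic polynomial on $(0,1)$ is determined by its first four moments. We can therefore choose $q_m=q_m^\eta\to0$ such that these jets coincide with those of the $F_m$.

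This proves (H2), and it shows that $i\omega_j$ is a simple zero for $\mu=\mu_j$. By (a), (b) and Hurwitz's theorem, there are no further zeros in the upper half of $\mathbb C_+$ if $\eta$ is small. We take $\nu_*=\nu_\eta$. $\square$

Let $\mathcal H$ be the space of bounded real functions of integral zero that are supported in the subinterval of Proposition 1. For small $h\in\mathcal H$, the density $\nu_*+h$ is admissible with the same gain, and $\psi_{\nu_*+h}=\psi_*+\hat h$.

The functions $1$, $\tau^k\cos\xi\tau$ and $\tau^k\sin\xi\tau$, for distinct $\xi>0$, are linearly independent on every interval. Consequently, the 3-jets of $\hat h$ at the finitely many points $i\xi_m$ can be prescribed freely.

## 5 The kernel-to-amplitude mapping

### 5.1 The amplitude equation

Let $\phi_j$ be an eigenfunction for $\mu_j$. For $z\in\mathbb C^n$, write $z_j=\sqrt{I_j}\,e^{i\vartheta_j}$. We seek approximate solutions $v=W(z(t))$ of (3.1), where
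$$
\dot z_j=Z_j(z):=z_j\Gamma_j(I),\qquad \Gamma_j=P_j+i\Theta_j . \tag{5.1}
$$
Here $P_j$ and $\Theta_j$ are real polynomials of degree at most two, and
$$
W(z)=\sum_j(z_j+\bar z_j)\phi_j+\sum_{2\le|p|+|q|\le5}W_{pq}\,z^p\bar z^q
$$
is real-valued, with coefficients in the domain of $\Delta$. We call $p-q$ the *weight* of $z^p\bar z^q$. We require $W_{pq}\perp\phi_j$ in $L^2(\Omega)$ if the weight is $\pm e_j$.

Let $\mathcal D$ denote differentiation along $Z$, acting on polynomials in $z,\bar z$ modulo terms of degree at least six. This is a matrix, so $\psi_\nu(\mathcal D)$ is defined. If $\Phi_t$ is the flow of $Z$, then $e^{-\tau\mathcal D}W$ is the Taylor polynomial of $W\circ\Phi_{-\tau}$. Thus $W(z(t))$ solves (3.1) up to $O(|z|^6)$ if
$$
\psi_\nu(\mathcal D)W+(a-\Delta)W+bW^2+\rho W^3=0\quad\text{modulo degree six.} \tag{5.2}
$$

**Lemma 4.** *For $\nu$ near $\nu_*$, equation (5.2) has a unique solution $(W,P,\Theta)$ with $\Gamma_j(0)$ near $i\omega_j$. It depends smoothly on $\nu$. For $\nu=\nu_*$, we have $P=0$.*

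*Proof.* In degree one, (5.2) says that $s_j=\Gamma_j(0)$ is a zero of $\psi_\nu+a+\mu_j$. By (H1), this determines $s_j$ smoothly.

The operator $\mathcal D$ preserves weights and is triangular with respect to the degree. Its diagonal entries are $s_{pq}=p\cdot s+q\cdot\bar s$. For a weight $m\notin\{\pm e_1,\dots,\pm e_n\}$, the coefficient equation is
$$
(\psi_\nu(s_{pq})+a-\Delta)W_{pq}=S_{pq},
$$
where $S_{pq}$ involves only terms of $W$ and $Z$ of lower degree. At $\nu_*$ we have $s_{pq}=im\cdot\omega$, and the operator is invertible by (H1).

For the weight $e_j$, the monomial is $z_jI^q$, and the equation is
$$
(\psi_\nu(s_{pq})+a-\Delta)W_{pq}+\psi_\nu[s_{pq},s_j]\,\Gamma_{j,q}\,\phi_j=S_{pq}.
$$
Here $\Gamma_{j,q}$ is the coefficient of $I^q$ in $\Gamma_j$, and the brackets denote a divided difference. At $\nu_*$, this difference equals $\psi_*'(i\omega_j)\ne0$. Since $\mu_j$ is simple, the equation determines $\Gamma_{j,q}$ and $W_{pq}\perp\phi_j$ uniquely. The weight $-e_j$ follows by conjugation. Invertibility persists near $\nu_*$, which proves the first assertion.

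Now let $\nu=\nu_*$. By (H1) and (H2),
$$
\psi_*'(i\omega_j)=ic_j,\qquad c_j\in\mathbb R\setminus\{0\}.
$$
Suppose that, below a given degree, $P$ vanishes and the coefficients of $W$ are real. In the computation of $S_{pq}$, the operator $\psi_*(\mathcal D)$ then acts on the weight $m$ as multiplication by the Taylor polynomial of $\psi_*(im\cdot\Theta(I))$. This polynomial is real by (H2), and it is zero for $m=0$. Hence $S_{pq}$ is real. It follows that $W_{pq}$ is real and $\Gamma_{j,q}$ is imaginary. Induction completes the proof. $\square$

For $m\ne0$, let $W_m$ denote the coefficient, at $\nu_*$, of the unique monomial of weight $m$ and degree $|m|$.

**Lemma 5.** *After an arbitrarily small change of $\nu_*$ that preserves the conclusions of Proposition 1, we have $W_m\ne0$ for $1\le|m|\le3$.*

*Proof.* For $e=\pm e_j$, we have $W_e=\phi_j$. Eigenfunctions are real analytic in $\Omega$ and hence nonzero almost everywhere. Put $B_m=\psi_*(im\cdot\omega)+a-\Delta$.

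If $|m|=2$, then $B_mW_m$ is a nonzero multiple of $b\,\phi_j\phi_k$, so $W_m\ne0$. If $|m|=3$, then
$$
B_mW_m=-2b\sum_{|e|=1,\ |m-e|=2}W_e\,W_{m-e}-C_m, \tag{5.3}
$$
where $C_m$ is a multiple of a product of three eigenfunctions and does not depend on the kernel.

The right-hand side of (5.3) is analytic in the real numbers $\psi_*(im'\cdot\omega)$ with $|m'|=2$, one for each pair $\pm m'$. Its derivative with respect to the number belonging to $m-e$ is
$$
2b\,W_e\,B_{m-e}^{-1}W_{m-e}\ne0 .
$$
Thus all these right-hand sides are nonzero after a generic small change of those numbers.

We realize this change by a small $h\in\mathcal H$ that leaves all other entries of the 3-jets unchanged. Then (H2) is preserved. So is (H1), by (4.1) and Hurwitz's theorem. $\square$

From now on, $\nu_*$ is chosen in this way.

### 5.2 Surjectivity

**Proposition 2.** *For every sufficiently small polynomial mapping $P:\mathbb R^n\to\mathbb R^n$ of degree at most two, there is $h\in\mathcal H$ with $\|h\|_\infty\le C\|P\|$ such that the solution of (5.2) for $\nu_*+h$ has the growth rates $P$.*

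*Proof.* Since $P=0$ at $\nu_*$, it suffices to prove that the derivative $h\mapsto\partial_hP$ at $\nu_*$ is surjective.

*An energy balance.* Multiply (5.2) by $\partial_{\vartheta_j}W$, integrate over $\Omega$, and take the mean $\langle\cdot\rangle$ over $\vartheta\in\mathbb T^n$. All terms except the first are derivatives with respect to $\vartheta_j$ and drop out. Since $W=O(|z|)$, we obtain
$$
\mathcal J_j:=\int_\Omega\big\langle\psi_\nu(\mathcal D)W\;\partial_{\vartheta_j}W\big\rangle\,dx=0 . \tag{5.4}
$$
This identity and the following ones are understood modulo terms of degree at least four in $I$.

Split $\mathcal D=\mathcal D'+\mathcal D''$, where
$$
\mathcal D'=\sum_k\Theta_k\,\partial_{\vartheta_k},\qquad \mathcal D''=2\sum_kI_kP_k\,\partial_{I_k}.
$$
Let $\mathcal J_j'$ be defined as $\mathcal J_j$ with $\mathcal D'$ in place of $\mathcal D$. If $V_m$ is the part of $W$ of weight $m$, then
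$$
\mathcal J_j'=\sum_m m_j\,\operatorname{Im}\psi_\nu\big(im\cdot\Theta(I)\big)\,\|V_m\|_{L^2(\Omega)}^2 .
$$
At $\nu_*$, the polynomial $\|V_m\|^2$ begins with $\|W_m\|^2I^{[m]}$, where $[m]=(|m_1|,\dots,|m_n|)$.

*Variation at one frequency.* Fix $m$ with $1\le|m|\le3$. Choose $h\in\mathcal H$ such that the 3-jet of $\hat h$ is the constant $\pm i$ at $\pm im\cdot\omega$, and is zero at all other points $im'\cdot\omega$ with $0<|m'|\le5$. By (H2), the variations of $\Theta$ and $W$ contribute to $\mathcal J_j'$ only in degree four or higher. Hence
$$
\partial_h\mathcal J_j'=2m_j\|V_m\|^2 .
$$

Since $\mathcal D''=0$ at $\nu_*$, the derivative of $\mathcal J_j-\mathcal J_j'$ comes only from $\partial_h\mathcal D''$. It is therefore linear in $\partial_hP$. The operator $\partial_h\mathcal D''$ commutes with $\mathcal D_\omega=\sum_k\omega_k\partial_{\vartheta_k}$, and $\mathcal D'-\mathcal D_\omega$ raises degrees. For each homogeneous part of $\partial_hP$, the term of lowest degree is thus obtained by applying $\psi_*'(\mathcal D_\omega)\,\partial_h\mathcal D''$ to the linear part of $W$ and pairing it with the linear part of $\partial_{\vartheta_j}W$. This gives
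$$
\partial_h(\mathcal J_j-\mathcal J_j')=2c_jI_j\,\partial_hP_j+\mathcal L_j(\partial_hP),
$$
where $\mathcal L_j$ is linear and raises the degree in $I$ by at least two.

We differentiate (5.4) and compare the degrees one, two and three in turn. The result is
$$
\partial_hP_j=-\frac{m_j\,\|W_m\|^2}{c_j}\,I^{[m]-e_j}+\text{terms of degree at least }|m|. \tag{5.5}
$$
The first term is absent if $m_j=0$.

*Conclusion.* Let $j$ and a multi-index $\alpha$ with $|\alpha|\le2$ be given. Take $m=\alpha+e_j$, and let $m'$ arise from $m$ by reversing the sign of the $j$-th entry. By Lemma 5, we may divide (5.5) for $m$ and for $m'$ by $\|W_m\|^2$ and $\|W_{m'}\|^2$, respectively. The difference of the results is a nonzero multiple of $I^\alpha e_j$, plus terms of higher degree. These mappings span all polynomial mappings of degree at most two. $\square$

## 6 Proof of Theorem 1

### 6.1 Reduction to quadratic growth rates

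A general field $f$ is produced with the help of additional waves of very small amplitude. For $r\in\mathbb R^n$, write $r^2=(r_1^2,\dots,r_n^2)$ and $A=(r_1,\dots,r_d)$.

**Lemma 6.** *Let $K,f,\delta$ be as in Theorem 1. There are $n\ge d$, a polynomial mapping $P^*:\mathbb R^n\to\mathbb R^n$ of degree at most two, a compact set $K'\subset(0,\infty)^n$ and $\delta'>0$ with the following properties.*

*(a) On $K'$, we have $A\in K$ and $\|\phi_1\|_X\sum_{j>d}r_j\le\delta/2$. The projection $\operatorname{int}K'\to\operatorname{int}K$ has a continuous right inverse.*

*(b) Let a $C^1$ curve start in $\operatorname{int}K'$ and satisfy $|\dot r_j-r_jP_j^*(r^2)|\le\delta'$ for all $j$ as long as it lies in $K'$. Then it stays in $\operatorname{int}K'$, and $|\dot A-f(A)|\le\delta$.*

*Proof.* After decreasing $\delta$, every vector within $\delta$ of $f(A)$ points strictly inward at $A\in\partial K$. In this proof, put $I_j=A_j^2$ for $j\le d$. By the Weierstrass theorem, $f$ is uniformly within $\delta/3$ of a field with components
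$$
A_j\sum_{|\alpha|\le D}c_{j\alpha}I^\alpha .
$$
For $2\le|\alpha|\le D$, introduce a new variable $r_\alpha$, put $J_\alpha=r_\alpha^2/\varsigma^2$ with $\varsigma>0$, and fix a decomposition $\alpha=\alpha'+e_l$. Put $J_0=1$ and $J_{e_j}=I_j$. Define
$$
P_j^*=\sum_\alpha c_{j\alpha}J_\alpha\quad(j\le d),\qquad P_\alpha^*=k\,(J_{\alpha'}I_l-J_\alpha).
$$
With $x_\alpha=\log(J_\alpha/I^\alpha)$, let
$$
K'=\{r:\ A\in K,\ |x_\alpha|\le|\alpha|\theta\ \text{ for }2\le|\alpha|\le D\}.
$$
For small $\theta>0$, the field with components $A_jP_j^*$ is within $2\delta/3$ of $f$ on $K'$. For small $\varsigma$, the bound in (a) holds. The right inverse is given by $x_\alpha=0$.

Along solutions of $\dot r_j=r_jP_j^*(r^2)$ in $K'$, we have
$$
\dot x_\alpha=2kI^\alpha\,(e^{x_{\alpha'}}-e^{x_\alpha})+O(1),
$$
where the last term is independent of $k$. Since $|x_{\alpha'}|\le(|\alpha|-1)\theta$, the field points strictly inward on the faces $x_\alpha=\pm|\alpha|\theta$ if $k$ is large. It also points strictly inward on the face $A\in\partial K$. By compactness, these inequalities persist under errors of a small size $\delta'$. $\square$

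### 6.2 The estimate for the feedback equation

Take $n,P^*,K'$ from Lemma 6, and set $\phi_j=\phi_1$ for $j>d$. Proposition 1 and Lemma 5 provide $T$, $\omega$ and $\nu_*$. The coefficients of
$$
P(I)=\varepsilon^{9/2}\,P^*(4I/\varepsilon^2)
$$
are $O(\varepsilon^{1/2})$. By Proposition 2, these growth rates belong to a density $\nu=\nu_*+h$ with $\|h\|_\infty=O(\varepsilon^{1/2})$. For small $\varepsilon$, the kernel $g=\nu/|\kappa|$ is admissible and bounded independently of $\varepsilon$. Let $W$ and $Z$ be associated with $\nu$. All constants below are independent of $\varepsilon$.

Write (3.1) in $\mathbb X$ as
$$
\dot{\mathbb U}=\mathbb A\mathbb U+\mathbb N(\mathbb U),
$$
where $\mathbb A$ is the generator for $\nu_*$. The mapping $\mathbb N$ contains the nonlinear terms and the convolution with $h$. On balls of radius $O(\varepsilon)$, its Lipschitz constant is $O(\varepsilon^{1/2})$.

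By (H1) and Section 3, there is an invariant splitting $\mathbb X=\mathbb X_c\oplus\mathbb X_s$, where $\mathbb X_c$ belongs to the eigenvalues $\pm i\omega_j$. Let $\Pi$ be the projection onto $\mathbb X_c$. In an equivalent norm, we have $\|e^{t\mathbb A}Y\|\le e^{-\gamma_0t}\|Y\|$ on $\mathbb X_s$, with some $\gamma_0>0$.

For small $z$, define
$$
\mathbb W(z)=\big(W(z),\ s\mapsto W(\Phi_sz)\big).
$$
This element lies in the domain of $\mathbb A$. By (5.2),
$$
\mathcal R(z):=\mathbb A\mathbb W(z)+\mathbb N(\mathbb W(z))-D\mathbb W(z)Z(z)=O(|z|^6).
$$
For $\nu=\nu_*$, the derivative $D\mathbb W(0)$ is an isomorphism onto $\mathbb X_c$. Hence, for small $\varepsilon$, the mapping $\Pi\mathbb W$ is a diffeomorphism on a fixed ball, with uniform bounds. The relation
$$
\mathbb U=\mathbb W(z)+Y,\qquad Y\in\mathbb X_s,
$$
therefore defines coordinates near zero.

Along a mild solution, $\Pi\mathbb U$ and hence $z$ are of class $C^1$. In the mild sense,
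$$
\dot Y=\mathbb AY+H-D\mathbb W(z)\,(\dot z-Z(z)),\qquad H=\mathbb N(\mathbb U)-\mathbb N(\mathbb W(z))+\mathcal R(z).
$$
Applying $\Pi$ gives $|\dot z-Z(z)|\le C\|H\|$.

Write $z_j=\frac\varepsilon2r_je^{i\vartheta_j}$. As long as $r\in K'$ and $\|Y\|\le\varepsilon$, we have $\|H\|\le C(\varepsilon^{1/2}\|Y\|+\varepsilon^6)$. Consequently,
$$
\|Y(t)\|\le e^{-\gamma_0t}\|Y(0)\|+C_1\int_0^te^{-\gamma_0(t-s)}\big(\varepsilon^{1/2}\|Y(s)\|+\varepsilon^6\big)\,ds. \tag{6.1}
$$

Put $C_2=2C_1/\gamma_0$. Let $\mathcal U$ consist of all $u_0\in\mathcal C$ for which the coordinates of $u_0-u_e$ satisfy
$$
r\in\operatorname{int}K',\qquad \|Y\|<C_2\varepsilon^6 .
$$
This set is open. If $C_2\varepsilon^{1/2}\le1$, then (6.1) shows that the bound on $Y$ is preserved as long as $r\in K'$. During this time, $\dot z=Z(z)+O(\varepsilon^6)$, that is,
$$
\varepsilon^{-9/2}\dot r_j=r_jP_j^*(r^2)+O(\varepsilon^{1/2}),\qquad \dot\vartheta_j=\omega_j+O(\varepsilon^{1/2}).
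$$
For small $\varepsilon$, Lemma 6(b) applies in the time variable $\varepsilon^{9/2}t$. Hence $r$ never leaves $\operatorname{int}K'$. The solution is global, $\mathcal U$ is positively invariant, and (2.3) holds for the first $d$ components of $r$ and $\vartheta$.

Moreover,
$$
u(\cdot,t)-u_e=\varepsilon\sum_{j=1}^nr_j\cos\vartheta_j\,\phi_j+O(\varepsilon^2),
$$
so (2.2) follows from Lemma 6(a). A continuous right inverse of $(A,\vartheta)$ is obtained from the right inverse in that lemma by setting $Y=0$ and $\vartheta_j=0$ for $j>d$. $\square$

## 7 Examples

**Example 1 (The data of [16]).** Let $\Omega=(-20,20)$, $R(u)=u(u-\frac14)(u-1)$ and $u_e=0$. Then $a=\frac14$, and all Neumann eigenvalues are simple. For $\kappa>-\frac18$, small solutions decay for every admissible kernel. For every $\kappa<-\frac18$, Theorem 1 applies to any number of spatially constant waves. For sufficiently negative $\kappa$, it applies to any given finite family of the modes $\cos(k\pi(x+20)/40)$.

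**Example 2 (Several profiles stored in one kernel).** Suppose that all Neumann eigenvalues are simple. Let $U_1,\dots,U_p\in L^2(\Omega)$ and $\delta_0>0$ be given. For every sufficiently negative $\kappa$, there are an admissible kernel, numbers $\varepsilon,t_*>0$, and disjoint nonempty open positively invariant sets $\mathcal U_1,\dots,\mathcal U_p$ with the following property. If $u_0\in\mathcal U_i$, then every time interval of length $t_*$ contains an instant at which
$$
\|\varepsilon^{-1}(u(\cdot,t)-u_e)-U_i\|_{L^2(\Omega)}\le\delta_0 .
$$

To see this, approximate $U_i$ by $\sum_{j\le d}c_{ij}\phi_j$, where all $c_{ij}\ne0$ and the vectors $A^i=(|c_{ij}|)_j$ are distinct. Let $K$ be the union of small disjoint balls around the $A^i$, and put $f(A)=A^i-A$ on the $i$-th ball. Define $\mathcal U_i$ as the preimage of this ball under $A$.

By Kronecker's theorem, every segment $\vartheta_0+\omega t$, $0\le t\le t_*$, is as dense in $\mathbb T^d$ as we wish if $t_*$ is large. For small $\varepsilon$, (2.3) therefore provides an instant at which each $\cos\vartheta_j$ is close to $\operatorname{sign}c_{ij}$. Now apply (2.2). The assertion concerns these recurring instants only, since the waves move out of phase between them.

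**Example 3 (Chaos).** Take $d=3$. Let $K$ be a solid torus, and let $f$ be a smooth inward pointing field whose return map on a cross-section is Smale's horseshoe. The section contains two disjoint closed rectangles $Q_0,Q_1$ such that the image of any path crossing one of them in the expanding direction contains subpaths crossing each of them. We choose the rectangles so that this remains true under small continuous displacements of the image.

For small $\delta$, the curve $A(t)$ meets the section transversally. By (2.3) and Gronwall's inequality, its next intersection is close to the image under the horseshoe map, and it depends continuously on the history.

Lift a crossing path to $\mathcal U$ by the right inverse in Theorem 1. For any sequence $(i_k)\in\{0,1\}^{\mathbb N}$, the crossing property yields nested compact parameter intervals on this path. A common point gives a solution of (2.1) whose amplitudes return successively to $Q_{i_1},Q_{i_2},\dots$.

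By (G1), a kernel with this property exists in every domain and for every gain $\kappa<-a/2$. Under (G2) or (G3), the three amplitudes may belong to three different spatial modes.

## References

1. Bátkai, A., Piazzera, S.: Semigroups for Delay Equations. A K Peters (2005)
2. Bernard, S., Crauste, F.: Optimal linear stability condition for scalar differential equations with distributed delay. arXiv:1405.7333
3. Buono, P.-L., LeBlanc, V.G.: Realization of critical eigenvalues for scalar and symmetric linear delay-differential equations. SIAM J. Appl. Dyn. Syst. 7 (2008)
4. Casas, E., Mateos, M., Tröltzsch, F.: Measure control of a semilinear parabolic equation with a nonlocal time delay. arXiv:1805.00689
5. Casas, E., Mateos, M., Tröltzsch, F.: Optimal time delays in a class of reaction-diffusion equations. arXiv:1805.01914
6. Casten, R.G., Holland, C.J.: Instability results for reaction diffusion equations with Neumann boundary conditions. J. Differential Equations 27 (1978)
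7. Choi, Y., LeBlanc, V.G.: Toroidal normal forms for bifurcations in retarded functional differential equations I: Multiple Hopf and transcritical/multiple Hopf interaction. J. Differential Equations 227 (2006)
8. Faria, T.: Normal forms and Hopf bifurcation for partial differential equations with delays. Trans. Amer. Math. Soc. 352 (2000)
9. Faria, T., Magalhães, L.T.: Realisation of ordinary differential equations by retarded functional differential equations in neighbourhoods of equilibrium points. Proc. Roy. Soc. Edinburgh A 125 (1995)
10. Hale, J.K.: Flows on centre manifolds for scalar functional differential equations. Proc. Roy. Soc. Edinburgh A 101 (1985)
11. Kerner, E.H.: Universal formats for nonlinear ordinary differential systems. J. Math. Phys. 22 (1981)
12. Lichtner, M., Wolfrum, M., Yanchuk, S.: The spectrum of delay differential equations with large delay. SIAM J. Math. Anal. 43 (2011)
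13. Löber, J., et al.: Control of chemical wave propagation. arXiv:1403.3363
14. Mallet-Paret, J., Sell, G.R.: The Poincaré–Bendixson theorem for monotone cyclic feedback systems with delay. J. Differential Equations 125 (1996)
15. Matano, H.: Asymptotic behavior and stability of solutions of semilinear diffusion equations. Publ. Res. Inst. Math. Sci. 15 (1979)
16. Nestler, P., Schöll, E., Tröltzsch, F.: Optimization of nonlocal time-delayed feedback controllers. arXiv:1505.02038
17. Nittka, R.: Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. J. Differential Equations 251 (2011)
18. Poláčik, P.: High-dimensional ω-limit sets and chaos in scalar parabolic equations. J. Differential Equations 119 (1995)
19. Pyragas, K.: Continuous control of chaos by self-controlling feedback. Phys. Lett. A 170 (1992)
20. Rybakowski, K.P.: Realization of arbitrary vector fields on invariant manifolds of delay equations. J. Differential Equations 114 (1994)
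21. Schneider, I., Dai, J.-Y.: Symmetry groupoids for pattern-selective feedback stabilization of the Chafee–Infante equation. arXiv:2303.18078
22. Soffer, A., Weinstein, M.I.: Resonances, radiation damping and instability in Hamiltonian nonlinear wave equations. Invent. Math. 136 (1999)
23. Stelzer, F., Yanchuk, S.: Emulating complex networks with a single delay differential equation. Eur. Phys. J. Spec. Top. 230 (2021)
24. Travis, C.C., Webb, G.F.: Existence and stability for partial functional differential equations. Trans. Amer. Math. Soc. 200 (1974)
25. Vakulenko, S.A.: Dissipative systems generating any structurally stable chaos. Adv. Differential Equations 5 (2000)
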